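# Rank-based variable selection with censored data and nearly linear sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\ell_1$ regularized Gehan estimator for the accelerated failure time model has the oracle properties when the number of covariates is fixed. We construct a refinement that keeps these properties with up to $p=\exp\{n/(\log n)^3\}$ covariates and a growing number $s$ of nonzero coefficients. We assume independent and identically distributed observations, sub-Gaussian covariates, and well-conditioned slope and covariance matrices. We also assume that $s\log(np)$ is at most a small multiple of $n$, and that the nonzero coefficients exceed a large multiple of $\{\log(np)/n\}^{1/2}$ in absolute value.

If the conditional survival function of the censored residual is uniformly analytic, the only further restriction is $s(\log n)^8=o(n)$. If it has $\alpha\ge2$ bounded derivatives, the restriction is $s(\log n)^8=o(n^{1-1/\alpha})$. The signal condition is optimal up to a constant when $p\ge n^2$. If, in addition, the error density is fixed and has finite Fisher information, one more step attains the semiparametric efficiency bound of the true submodel and gives consistent standard errors.

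**Keywords** Accelerated failure time model; Bias reduction; Gehan statistic; High dimension; Oracle properties; Semiparametric efficiency

## 1 Introduction

The accelerated failure time model relates a survival time $T_i$ to a $p$-vector of covariates $X_i$ through

$$\log T_i=\beta_0^TX_i+\varepsilon_i,\qquad i=1,\dots,n,$$

where the errors have an unknown density $f$ and survival function $\bar F$. With censoring times $C_i$, one observes $O_i=(\tilde T_i,\Delta_i,X_i)$, where $\tilde T_i=T_i\wedge C_i$ and $\Delta_i=1\{T_i\le C_i\}$. Let $e_i(\beta)=\log\tilde T_i-\beta^TX_i$. On a subsample $I$ of size $m$, the Gehan loss and score are

$$L_I(\beta)=\frac1{m(m-1)}\sum_{i\ne j\in I}\Delta_i\max\{e_j(\beta)-e_i(\beta),0\},$$

$$U_I(\beta)=\frac1{m(m-1)}\sum_{i\ne j\in I}\Delta_i(X_i-X_j)1\{e_i(\beta)\le e_j(\beta)\}.$$

The loss is convex and can be minimized by linear programming (Jin et al. 2003).

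Let $S$ be the support of $\beta_0$ and let $s=|S|\ge1$. Xu et al. (2010, Theorem 1) added a weighted $\ell_1$ penalty to the Gehan loss. For fixed $p$ and $\beta_0$, they proved that the minimizer identifies $S$ and has the same normal limit as the Gehan estimator that knows $S$. Related procedures are due to Johnson (2008), Johnson et al. (2008) and Cai et al. (2009). Suder and Molstad (2022) developed algorithms for large $p$, and Seon et al. (2026) proved fixed-dimensional oracle properties for a smoothed loss with a broken adaptive ridge penalty. Tang et al. (2020) obtained oracle properties and efficiency for censored data with a diverging number of estimating equations. Without censoring, Wang et al. (2020) and Cai et al. (2024) studied rank regression with $p\gg n$. We know of no published result for the censored model that gives asymptotic normality when $s$ exceeds $n^{1/2}$.

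That order is a general obstacle. The root of a nonlinear estimating equation in $s$ unknowns can have bias of order $s/n$, even when $S$ is known. For smooth equations, Lin et al. (2024) showed that the jackknife extends the admissible dimension to about $n^{2/3}$. Higher-order corrections are available for known smooth functionals (Koltchinskii and Li 2023; Chang and Kuchibhotla 2026). In our problem the score is a discontinuous U-statistic whose mean depends on unknown distributions, and $S$ has to be found among exponentially many covariates. To detect weak signals, the bias must be removed during selection.

This article improves the theorem of Xu et al. (2010) in three respects, under the conditions of Sects. 2 and 4. First, $p$ may be nearly exponential in $n$ and, for analytic residual distributions, $s$ may be nearly linear in $n$. Second, the nonzero coefficients may be of order $\{\log(np)/n\}^{1/2}$ throughout this range. Third, the Gehan variance can be lowered to the efficiency bound. The results concern a refinement of the regularized Gehan estimator, and are not claimed for the penalized minimizer itself.

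Section 2 defines the estimator and states its oracle properties. Section 3 treats computation and tuning, and Sect. 4 gives the efficient version. Section 5 discusses limitations. The Appendix contains the proofs.

## 2 The refined regularized Gehan estimator

Put $k=\lceil\log n\rceil$, $q=\lceil\log(np)\rceil$ and $\mu=(q/n)^{1/2}$, and let $\mathrm i$ be the imaginary unit. Define complex numbers $w_1,\dots,w_k$ and $c_{-k},\dots,c_k$ by

$$\prod_{b=1}^k(1+w_bz)=\sum_{j=0}^k\frac{z^j}{j!},\qquad c_l=\prod_{|j|\le k,\ j\ne l}\frac{\mathrm i-j}{l-j}.\tag{1}$$

Extend the score to complex arguments by

$$U_I(x+\mathrm iy)=\sum_{l=-k}^kc_lU_I(x+ly),\qquad x,y\in\mathbb R^p.\tag{2}$$

The weights satisfy $\sum_bw_b=1$ and $\sum_bw_b^j=0$ for $2\le j\le k$. A weighted sum of independent copies of a score therefore keeps its mean, while the first $k$ moments of its error vanish. This is what removes the bias. Cancelling bias with imaginary noise goes back to Stefanski (1989), and weights with prescribed power sums are known in approximation theory (Danchenko 2008).

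Split the sample into five folds $\mathcal N_1,\dots,\mathcal N_5$ of size $\lfloor n/5\rfloor$. Each subdivision below is into blocks of equal and maximal size. Given $\lambda,\tau,\eta>0$ and an integer $\bar t$, proceed as follows.

*Step 1.* Start from $\beta^{[0]}=0$. For $r=1,\dots,k$, let $\beta^{[r]}$ minimize

$$L_{\mathcal N_1}(\beta)+\lambda\sum_{j=1}^p1\{|\beta_j^{[r-1]}|\le\tau\}|\beta_j|.\tag{3}$$

Put $\tilde\beta=\beta^{[k]}$.

*Step 2.* Divide $\mathcal N_2$ into blocks $I_{0b}$, and $\mathcal N_3$ into blocks $I_{tb}$, where $1\le b\le k$ and $1\le t\le\bar t$. Write $U^{(t)}=\sum_bw_bU_{I_{tb}}$. Starting from $\theta_0=\tilde\beta$, compute

$$\theta_t=\mathcal H_\tau\big[\theta_{t-1}-\eta\{U^{(0)}(\tilde\beta)+U^{(t)}(\theta_{t-1})-U^{(t)}(\tilde\beta)\}\big],\qquad 1\le t\le\bar t,\tag{4}$$

where $\mathcal H_\tau$ sets to zero every coordinate of modulus at most $\tau$.

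*Step 3.* Repeat for the $k$ cyclic shifts of the weights in $U^{(0)}$ and the five cyclic shifts of the folds. Let $\hat\beta$ be the average of $\operatorname{Re}\theta_{\bar t}$ over these $5k$ runs.

Step 1 applies the multistage reweighting of Zhang (2010) to the criterion of Xu et al. (2010). Step 2 uses iterative hard thresholding (Blumensath and Davies 2009; Ndaoud 2020) and the control variate of Johnson and Zhang (2013). The rotation of folds follows Schick (1986).

Write $\|\cdot\|$ for the Euclidean or operator norm and $|Y|_r=(E\|Y\|^r)^{1/r}$. Let $e_i=e_i(\beta_0)$ and $D=X_1-X_2$. Denote the conditional density and survival function of $e_i$ given $X_i=x$ by $f_e(t|x)$ and $H(t|x)$. Define

$$\pi_1=E\big[D(\Delta_11\{e_1\le e_2\}-\Delta_21\{e_2\le e_1\})\mid O_1\big],$$

$$A=E\{\Delta_1f_e(e_1|X_2)DD^T\},\qquad B=E(\pi_1\pi_1^T),\qquad V=A_S^{-1}B_SA_S^{-1}.$$

Let $\pi_i$ be the same function of $O_i$. A subscript $S$ denotes a subvector or principal submatrix. The matrices $A$ and $B$ are the slope and covariance matrices of the Gehan score, and $V$ is the oracle covariance of Xu et al. (2010).

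The model may change with $n$, subject to the following conditions with fixed $M\ge1$ and $\alpha\in\{2,3,\dots,\infty\}$.

**(C1)** The triples $(X_i,C_i,\varepsilon_i)$ are independent and identically distributed, and $\varepsilon_i$ is independent of $(X_i,C_i)$. For all unit vectors $u$ and all $r\ge1$, $|u^TX_i|_r\le M\sqrt r$.

**(C2)** The eigenvalues of $A$ and $B$ are at least $1/M$.

**(C3)** For all integers $0\le j<\alpha$, $\sup_{t,x}|\partial_t^jf_e(t|x)|\le M^{j+1}j!$.

**(C4)** $\log p\le n/(\log n)^3$ and $s(\log n)^8=o(n^{1-1/\alpha})$, where $1/\infty=0$.

Condition (C3) holds with $\alpha=\infty$ if the functions $H(\cdot|x)$ are analytic and uniformly bounded in a fixed strip around the real axis. Examples are normal, logistic, extreme value or Student errors, either uncensored or with $\log C_i$ equal to any function of $X_i$ plus independent noise of one of these types. No moment of the error is required.

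### Theorem 1

(Oracle properties) *There are positive constants $\eta,M_1,\dots,M_4$, depending only on $M$, with the following property. Take $\lambda=M_1\mu$, $\tau=M_2\mu$ and $\bar t=\lceil4Mk/\eta\rceil$. Assume* (C1)–(C4) *and*

$$\min_{j\in S}|\beta_{0j}|\ge M_3\mu,\qquad n\ge M_4sq.\tag{5}$$

**a.** *With probability tending to one, $\operatorname{sgn}\hat\beta=\operatorname{sgn}\beta_0$ and $\|\hat\beta-\beta_0\|_\infty\le\tau$. In particular, $\hat\beta_{S^c}=0$.*

**b.** *For any nonrandom set $\mathcal A$ of at most $n$ unit vectors in $\mathbb R^s$,*

$$\max_{a\in\mathcal A}\Big|a^T\Big(\hat\beta_S-\beta_{0S}+A_S^{-1}\frac1n\sum_{i=1}^n\pi_{iS}\Big)\Big|=o_p(n^{-1/2}).$$

*For any nonrandom unit vectors $a=a_n$,*

$$n^{1/2}a^T(\hat\beta_S-\beta_{0S})/(a^TVa)^{1/2}\to N(0,1)\quad\text{in distribution}.$$

*When $\alpha=2$, condition* (C3) *may be replaced by* (C3′): *$f_e\le M$, and $f$ has total variation at most $M$.*

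**Remark 1**—For a fixed model, (C4) and (5) hold for large $n$. Condition (C3′) follows, for some $M$, from finite Fisher information and a bounded conditional density of $\log C_i$, as assumed by Ying (1993). Thus, for independent and identically distributed observations, Theorem 1 covers the setting of Xu et al. (2010), with the same limit law.

**Remark 2**—Suppose $p\ge n^2$. Uncensored regression with standard normal covariates and errors satisfies (C1)–(C3). In that model, Wang et al. (2010, Theorem 1) show that uniformly consistent support recovery at minimal signal $b$ requires

$$\frac n2\log(1+mb^2)\ge\log\binom{p-s+m}{m}-1,\qquad1\le m\le s.$$

The case $m=1$ forces $b$ to be at least of order $\mu$. When $b$ is of that order, the case $m=s$ forces $sq=O(n)$. In this sense both parts of (5) are optimal up to constants. If $\alpha=\infty$ and $(\log n)^8\ll\log p\le n/(\log n)^3$, then (5) already implies (C4).

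## 3 Computation and tuning parameter selection

Step 1 requires $5k$ linear programs in all. After sorting the residuals, one evaluates $U_I$ in $O(|I|p)$ operations. Given the numbers (1), Steps 2 and 3 therefore take $O\{n(p+\log n)(\log n)^2\}$ arithmetic operations. By (2), the ordinary Gehan score is only ever evaluated at real points.

The tuning parameters depend on $n$, $p$ and an upper bound for $M$. They do not depend on $s$ or $\alpha$, so the same estimator covers every smoothness class in Theorem 1.

## 4 Extensions to efficient weights

Let $s^{(0)}(t)=P(e_1\ge t)$, $\bar x(t)=E(X_{1S}\mid e_1\ge t)$ and $G(t|x)=P(\log C_1-\beta_0^TX_1\ge t\mid X_1=x)$. The semiparametric information in the true submodel is (Ritov and Wellner 1988; Tsiatis 1990)

$$\mathcal I=\int\phi_0^2\,d\nu,\qquad\phi_0=\frac{f'}f+\frac f{\bar F},\qquad d\nu(t)=E\big[G(t|X_1)\{X_{1S}-\bar x(t)\}^{\otimes2}\big]f(t)\,dt.$$

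In fixed dimension, adaptive rank estimators attain the bound $\mathcal I^{-1}$ (Lai and Ying 1991). We attain it by combining a slowly growing number of weighted Gehan scores, in the manner of Newey (1988).

Put $K=\lceil\log k\rceil$. Let $\omega(t)$ be the vector with entries $1$, $\cos(jt/K)$ and $\sin(jt/K)$, $1\le j\le K^2$. Let $\hat S$ be the support of $\hat\beta$, and write $x_i=X_{i\hat S}$, $x_{ij}=x_i-x_j$ and $\tilde e_i=e_i(\tilde\beta)$. Define $U^\omega$ as $U_{\mathcal N_5}$ with $X_i-X_j$ replaced by $\omega\{e_i(\beta)\}\otimes x_{ij}$, and extend it by (2).

Divide $\mathcal N_4$ into disjoint triples, and label a typical triple $(1,2,3)$. Let $\hat A$ be the average of

$$\Delta_1\big[k1\{0\le\tilde e_2-\tilde e_1\le1/k\}\,\omega(\tilde e_1)\otimes x_{12}x_{12}^T-1\{\tilde e_1\le\tilde e_2\}\,\omega'(\tilde e_1)\otimes x_{12}x_1^T\big].$$

Let $\hat B$ be the symmetric part of the average of

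$$\Delta_11\{\tilde e_1\le\tilde e_2\wedge\tilde e_3\}\,\omega(\tilde e_1)\omega(\tilde e_1)^T\otimes x_{12}x_{13}^T.$$

Set

$$\Gamma=\{\hat A^T(\hat B+I/K)^{-1}\hat A\}^{-1}\hat A^T(\hat B+I/K)^{-1},\tag{6}$$

with $\Gamma=0$ if an inverse does not exist. The estimator $\check\beta$ is zero off $\hat S$. On $\hat S$ it is the average of $\operatorname{Re}\{\theta_{\bar t,\hat S}-\Gamma U^\omega(\theta_{\bar t})\}$ over the $5k$ runs. Let $\hat V=\Gamma\hat B\Gamma^T$ from the first run.

### Theorem 2

(Efficiency and asymptotic variance) *Assume* (C1)–(C4) *and* (5), *with the tuning of Theorem* 1. *Suppose that $f$ does not depend on $n$, is absolutely continuous, and satisfies $\int f'^2/f<\infty$. Then $P(\hat S=S)\to1$ and $\|\hat V-\mathcal I^{-1}\|\to0$ in probability. For any nonrandom unit vectors $a=a_n$,*

$$n^{1/2}a^T(\check\beta_S-\beta_{0S})/(a^T\mathcal I^{-1}a)^{1/2}\to N(0,1)\quad\text{in distribution}.$$

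*Moreover, $\mathcal I^{-1}\preceq V$.*

## 5 Discussion

For analytic residual distributions, and in the range of Remark 2, censoring and an unknown error law do not change the order of the sample size or the signal needed for selection. Efficient inference on the selected coefficients is possible in the same range.

Condition (C3) restricts the censoring law as well as the error law. Under (C3′) alone, the theorem reaches only $s=o\{n^{1/2}/(\log n)^8\}$. We do not claim that (C4) is necessary. The results are asymptotic, and we have not studied finite-sample performance or a data-driven choice of the tuning constants.

## Appendix

### Proofs of Theorems 1 and 2

Propositions 1 and 2 describe the weights and expand the mean score. Proposition 3 bounds the error of $\tilde\beta$. Propositions 4 and 5 analyze an auxiliary iteration that knows $S$. Theorem 1 follows by showing that (4) converges to this iteration.

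Throughout, $n$ is large and $C$ denotes a constant depending only on $M$. Put $\rho=k(s/n)^{1/2}$ and $\langle l\rangle=(1+l^2)^{1/2}$. By (C4),

$$k^3\rho\to0,\qquad k^3q\le Cn.\tag{7}$$

We use Markov's inequality in the form $P(\|Y\|>3^j|Y|_r)\le\exp(-jr)$. We also use the following standard results, applied to real and imaginary parts where necessary.

- **(T1)** Martingale differences satisfy $|\sum d_i|_r^2\le(r-1)\sum|d_i|_r^2$ for $r\ge2$ (Rio 2009).
- **(T2)** Suppose martingale differences satisfy $\sum E(|d_i|^r\mid\mathcal F_{i-1})\le r!vb^{r-2}/2$ for all integers $r\ge2$, with $v,b$ nonrandom. Then $P\{|\sum d_i|>C(\sqrt{vx}+bx)\}\le2\exp(-x)$, and hence $|\sum d_i|_r\le C(\sqrt{vr}+br)$ (Bernstein's inequality; de la Peña 1999).
- **(T3)** A U-statistic of order two on $m$ observations is an average, over permutations, of means over $\lfloor m/2\rfloor$ disjoint pairs (Hoeffding 1963).
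- **(T4)** Consider independent losses that are 1-Lipschitz functions of $D_i^Th$ and vanish at zero. The $L_r$ norm of the supremum of their centered sum is at most $4|\sup_h|\sum\sigma_iD_i^Th||_r$, where the $\sigma_i$ are independent random signs (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12).

### Proposition 1

(a) *We have $\sum w_b=1$ and $|w_b|\le5/k$. Let $Y_1,\dots,Y_k$ be independent, identically distributed, centered complex vectors with all moments finite. Then $EQ(\sum w_bY_b)=0$ for every homogeneous holomorphic polynomial $Q$ of degree $1,\dots,k$.*

(b) *For univariate polynomials of degree at most $2k$, $\sum c_lQ(l)=Q(\mathrm i)$. Also $|c_l|\le4/\langle l\rangle$. Consequently $\sum c_l=1$, $\sum|c_l|\langle l\rangle^{1/2}\le C\sqrt k$ and $\sum|c_l|\langle l\rangle\le Ck$.*

**Proof**—Taking logarithms in (1) gives $\sum w_b=1$ and $\sum w_b^j=0$ for $2\le j\le k$. For $|z|\le k/5$, the truncated series differs from $\exp(z)$ by at most

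$$|z|^k\exp(|z|)/k!\le5^{-k}\exp(6k/5)<\exp(-k/5).$$

It therefore has no zero in this disc, so $|w_b|\le5/k$.

The $j$th formal cumulant of $u^T\sum w_bY_b$ is $\sum w_b^j$ times that of $u^TY_1$. Its first $k$ cumulants, and hence its first $k$ moments, vanish. The powers $(u^Tz)^j$ span the homogeneous polynomials of degree $j$, which proves (a).

The first claim in (b) is Lagrange interpolation. The second follows from

$$\langle l\rangle|c_l|=\frac{\prod_{j=1}^k(1+j^2)}{(k+l)!(k-l)!}\le\prod_{j\ge1}(1+j^{-2})=\frac{\sinh\pi}\pi<4.\qquad\square$$

Let $\kappa(h)$ be the symmetrization in $(O_1,O_2)$ of $\Delta_1D1\{e_1-e_2\le D^Th\}$. It is the kernel of $U_I(\beta_0+h)$. Put $\kappa_1(h)=E\{\kappa(h)\mid O_1\}$ and $\Psi(h)=E\kappa(h)$, so that $\pi_1=2\kappa_1(0)$. Extend these functions to complex $h$ as in (2). Let $\bar\alpha=\min(\alpha,k)$.

### Proposition 2

(a) *For real $h,h'$, unit $v\in\mathbb C^p$ and $r\ge2$,*

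$$|v^T\kappa(h)|_r\le C\sqrt r,\qquad|v^T\{\kappa(h)-\kappa(h')\}|_r\le C\sqrt r\,\|h-h'\|^{1/r},$$

$$|v^T\{\kappa_1(h)-\kappa_1(h')\}|_r\le Cr\|h-h'\|.$$

(b) *We have $\|A\|\le C$, and $\|\Psi(h)-Ah\|\le C\|h\|^2$ for real $h$. There is a polynomial map $\mathcal P$ with $\mathcal P(0)=0$ such that, for complex $h$,*

$$\|\mathcal P'(h)-A\|\le C\|h\|\quad\text{if }\|h\|\le1/k,$$

$$\|\Psi(h)-\mathcal P(h)\|\le\epsilon_n:=(C\bar\alpha^{1/2}k\rho)^{\bar\alpha}=o(n^{-1/2})\quad\text{if }\|h\|\le2\rho.$$

**Proof**—The first bound follows from (C1). Given the covariates, the indicators at $h$ and $h'$ differ with probability at most $M|D^T(h-h')|$. The Cauchy–Schwarz inequality then gives the second bound. With $u=D^Th$,

$$2E\{\kappa(h)\mid O_1,X_2\}=D\big[\Delta_1H(e_1-u|X_2)-P(\Delta_2=1,e_2\le e_1-u\mid O_1,X_2)\big].$$

The bracket is $2M$-Lipschitz in $u$, which gives the third bound.

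For real $h$, write $\Psi(h)=E\{D\varphi(D^Th)\}$, where

$$\varphi(u)=\int f(t)G(t|X_1)H(t-u|X_2)\,dt.$$

Since $H=\bar FG$, the value $\varphi(0)$ is symmetric in $X_1,X_2$. Hence $\Psi(0)=0$. Also $A=E\{\varphi'(0)DD^T\}$ and $0\le\varphi'\le M$.

Under (C3), $|\varphi^{(j)}|\le M^jj!$ for $1\le j\le\bar\alpha$. Under (C3′), $fG(\cdot|X_1)$ has total variation at most $2M$, so $\varphi'$ is $2M^2$-Lipschitz. In either case $\|\Psi(h)-Ah\|\le C\|h\|^2$.

Let $\mathcal P$ be the Taylor polynomial of degree $\bar\alpha-1$ at zero of $\Psi$ on $\mathbb R^p$. By (C1), its remainder at real $h$ has norm at most $(C\bar\alpha^{1/2}\|h\|)^{\bar\alpha}$. Its homogeneous part of degree $j$ has norm at most $(C\sqrt j\|h\|)^j$ at complex $h$. Summing gives $\|\mathcal P(h)-Ah\|\le C\|h\|^2$ for $\|h\|\le2/k$, and Cauchy's estimate gives the derivative bound.

For $h=x+\mathrm iy$, we have $\sum c_l\mathcal P(x+ly)=\mathcal P(h)$ and $\|x+ly\|\le\langle l\rangle\|h\|$. Summing the real remainders gives the bound $\epsilon_n$. If $\alpha<\infty$, then $k\rho=o(k^{-2}n^{-1/(2\alpha)})$. If $\alpha=\infty$, then $\bar\alpha=k$ and $k^{3/2}\rho=o(k^{-3/2})$. In both cases $\epsilon_n=o(n^{-1/2})$. $\square$

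Fix $\eta\le1$, depending only on $M$, such that $\eta\|A\|\le1$. Put

$$\gamma=\eta/(2M),\qquad R=1/(2Mk),\qquad\Phi(h)=h-\eta\mathcal P(h).$$

By (C2) and Proposition 2, $\Phi$ is $(1-\gamma)$-Lipschitz on the complex ball of radius $1/k$. Write $\tilde h=\tilde\beta-\beta_0$.

### Proposition 3

*Suppose $M_1$ and $M_2/M_1$ are large enough, $M_3\ge2M_2$, and $M_4$ is large enough given $M_1$. Then $\|\tilde h\|\le C(sk/n)^{1/2}\le\rho/2$ with probability $1-O(k/n)$.*

**Proof**—We use the convex localization of van de Geer (2008). Put $\ell_n(h)=L_{\mathcal N_1}(\beta_0+h)-L_{\mathcal N_1}(\beta_0)$ and $\ell=E\ell_n$. The gradient of $\ell$ is $\Psi$. Hence $\ell(h)\ge\|h\|^2/(4M)$ for $\|h\|\le r_0$, where $r_0>0$ depends only on $M$. Define

$$\|h\|_*=(k/n)^{1/2}\|h_S\|_1+\mu\|h_{S^c}\|_1.$$

Let $W$ be the mean of $\sigma_iD_i$ over disjoint pairs in $\mathcal N_1$. By (T2), $|W_j|_r\le C(r/n)^{1/2}$ for $2\le r\le q$. Since $s^{1/k}$ and $p^{1/q}$ are bounded,

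$$\big|\max_{j\in S}|W_j|\big|_k\le C(k/n)^{1/2},\qquad\big|\max_j|W_j|\big|_k\le C\mu.$$

By (T3) and (T4), the $L_k$ norm of $\sup_{\|h\|_*\le u}|\ell_n-\ell|$ is at most $Cu$. Apply Markov's inequality at the dyadic values $u\in[1/n,1]$. With probability $1-O(k/n)$,

$$|\ell_n(h)-\ell(h)|\le C(\|h\|_*+1/n)\quad\text{whenever }\|h\|_*\le1.$$

Work on this event. In round $r$, let $n_r$ be the size of the symmetric difference between $S$ and the unpenalized set. Put $b_r=(sk/n)^{1/2}+\lambda\sqrt{n_r}$. Suppose $n_r\le s$, as is true for $r=1$.

The penalty at $\beta_0+h$ minus that at $\beta_0$ is at least $\lambda\|h_{S^c}\|_1-\lambda\sqrt{n_r}\|h\|$. Consider $h$ with $\|h\|\le r_0$ and $\|h\|_*\le1$ at which (3) does not exceed its value at $h=0$. For large $M_1$,

$$\|h\|^2/(4M)+\mu\|h_{S^c}\|_1\le Cb_r\|h\|+C/n.$$

Thus $\|h\|\le Cb_r$ and $\|h\|_*\le Cb_r^2$.

Since $b_r\le2\lambda\sqrt s\le2M_1M_4^{-1/2}$, these bounds are below $r_0/2$ and $1/2$ when $M_4$ is large. The sublevel set is convex and contains zero, so all of it satisfies the bounds. In particular, $\|\beta^{[r]}-\beta_0\|\le Cb_r$.

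Each index counted by $n_{r+1}$ has estimation error at least $\tau$. For large $M_2/M_1$, it follows that $\lambda\sqrt{n_{r+1}}\le C\lambda b_r/\tau\le b_r/2$. Hence $n_{r+1}\le s$ and $b_{r+1}\le(sk/n)^{1/2}+b_r/2$. As $2^{-k}=o(n^{-1/2})$, we obtain $b_k\le3(sk/n)^{1/2}$. $\square$

Fix one run. Condition on the data outside $\mathcal N_2\cup\mathcal N_3$, and suppose $\|\tilde h\|\le\rho/2$. Define

$$\xi=U^{(0)}(\tilde\beta)-\Psi(\tilde h),\qquad\zeta_t(h)=U^{(t)}(\beta_0+h)-U^{(t)}(\tilde\beta)-\Psi(h)+\Psi(\tilde h).$$

We identify $\mathbb C^s$ with the vectors supported on $S$.

### Proposition 4

*Let either $Z=\xi$ and $\vartheta=1$, or $Z=\zeta_t(h)$ and $\vartheta=1/k$, where $h$ is fixed and $\|h\|\le2\rho$.*

(a) *For every $j$ and $2\le r\le2q$, $|Z_j|_r\le C(r/n)^{1/2}$. Consequently, with probability $1-O(1/n)$, $\|Z\|_\infty\le C\mu$ and $\|Z_S\|\le C(sk/n)^{1/2}$.*

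(b) *Let $k\le x\le q$. Let $\mathcal G$ be a fixed family of at most $\exp(2x)$ holomorphic, $L$-Lipschitz functions on $\{z\in\mathbb C^s:\|z\|<R\}$. With probability $1-O(1/n)$,*

$$\max_{g\in\mathcal G}|g(Z_S)-g(0)|\le CL\vartheta(x/n)^{1/2}.$$

**Proof**—Write $Z=\sum w_bY_b$, where the $Y_b$ are U-statistics with a common centered kernel $\chi$ on blocks of size $m$. Put $N=km$. Then $N\asymp n$ in the first case and $N\asymp n/k$ in the second. Write the Hoeffding decomposition as

$$\chi(O_1,O_2)=\chi_1(O_1)+\chi_1(O_2)+\chi_2(O_1,O_2).$$

For unit $v$ and $r\ge2$, Propositions 1 and 2 give

$$\begin{aligned}&|v^T\chi|_r\le C\sqrt r,&&|v^T\chi_1|_r\le Cr&&\text{in the first case},\\&|v^T\chi|_r\le C\sqrt{kr}\,\rho^{1/r},&&|v^T\chi_1|_r\le Crk\rho&&\text{in the second case}.\end{aligned}\tag{8}$$

By (T3), $Z_j$ is an average of sums of at most $N/2$ independent copies of $\chi_j$, with coefficients bounded by $C/N$. Thus (T2) bounds $|Z_j|_r$ by $C\{(r/N)^{1/2}+r/N\}$ in the first case, and by $C\{(k\rho r/N)^{1/2}+\sqrt k\,r/N\}$ in the second. Part (a) follows from (7) and Markov's inequality.

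For (b), restrict all vectors to $S$ and assume $g(0)=0$. Multiply $g$ by a fixed smooth function of $\|z\|/R$ that equals one for $\|z\|\le R/4$ and zero for $\|z\|\ge R/2$. Call the product $\tilde g$. By Cauchy's estimate, its first and second real derivatives are bounded everywhere by $CL$ and $CLk$. By (a), with probability $1-O(1/n)$, $\tilde g(Z)=g(Z)$ for all $g$.

*The mean.* The homogeneous Taylor terms of $g$ satisfy $|g_j(z)|\le LR(\|z\|/R)^j$. Treating $\|z\|\le R/4$ and $\|z\|>R/4$ separately, we get

$$\Big|\tilde g(z)-\sum_{j=1}^kg_j(z)\Big|\le CLR(4\|z\|/R)^{k+1}\quad\text{for all }z.$$

Proposition 1 gives $Eg_j(Z)=0$, and (a) gives $|Z|_{k+1}=o(R)$. Hence $|E\tilde g(Z)|\le L/n$.

*The fluctuation.* Number the $N$ observations. Let $\mathcal F_i$ be generated by the first $i$, and let $E_i$ integrate out $O_i$ alone. Then

$$V_i:=Z-E_iZ=a_i\{\chi_1(O_i)+r_i\},\qquad r_i=\frac1{m-1}\sum_{j\ne i}\chi_2(O_i,O_j).$$

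Here the sum is over the block $b$ containing $i$, and $a_i=2w_b/m$, so that $|a_i|\le10/N$. By (8), and by (T1) conditionally on $O_i$,

$$|V_i|_{2k}\le Ck\sqrt s/N,\qquad|r_i|_k\le Ck^{3/2}(s/m)^{1/2}.$$

Taylor expansion at $E_iZ$ shows that $\tilde g(Z)-E_i\tilde g(Z)$ differs from $\tilde g'(E_iZ)[a_i\chi_1(O_i)]$ by at most $LW_i$, where

$$W_i=C\big(\|r_i\|/N+k\|V_i\|^2+kE_i\|V_i\|^2\big).$$

The variable $W_i$ does not depend on $g$. In both cases,

$$\sqrt{nN}\,|W_i|_k\le C(k^2\rho+k^{5/2}\rho^2)=o(1/k).\tag{9}$$

The $i$th martingale difference of $\tilde g(Z)$ is $E\{\tilde g(Z)-E_i\tilde g(Z)\mid\mathcal F_i\}=d_i'+d_i''$, where

$$d_i'=E\{\tilde g'(E_iZ)\mid\mathcal F_{i-1}\}[a_i\chi_1(O_i)],\qquad|d_i''|\le L\bar W_i,\qquad\bar W_i=E(W_i\mid\mathcal F_i).$$

Both $d_i'$ and $d_i''$ are martingale differences. By (7), (8) and (T2), $|\sum d_i'|\le CL\vartheta(x/n)^{1/2}$ except with probability $4\exp(-3x)$.

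Put $u=1/(k\sqrt{nN})$. By (9), $P(\bar W_i>u)\le n^{-4}$ and $E(\bar W_i1\{\bar W_i>u\})\le un^{-4}$. Outside one event of probability at most $2n^{-3}$, which does not depend on $g$,

$$\max_i\bar W_i\le u,\qquad\sum_iE(\bar W_i1\{\bar W_i>u\}\mid\mathcal F_{i-1})\le u.$$

There, $\sum d_i''$ differs by at most $Lu$ from the sum of the conditionally centered variables $d_i''1\{\bar W_i\le u\}$. These are bounded by $2Lu$, and $x\le N$. By (T2), their sum has modulus at most $CLu\sqrt{Nx}=CLk^{-1}(x/n)^{1/2}$, except with probability $4\exp(-3x)$. A union bound over $\mathcal G$ completes the proof. $\square$

Let $\mathcal B=\{h\in\mathbb C^s:\|h\|<1/k\}$ and $\Phi_z(h)=\Phi(h)_S-\eta z$. For $\|z\|<R$, this is a $(1-\gamma)$-contraction of $\mathcal B$ into itself. Its $t$th iterate $\Phi_z^t(0)$ is holomorphic and $2M$-Lipschitz in $z$, and vanishes at $z=0$. Define the auxiliary iteration

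$$h_0^o=0,\qquad h_t^o=\Phi_{\xi_S}(h_{t-1}^o)-\eta\zeta_t(h_{t-1}^o)_S.$$

### Proposition 5

*Let $k\le x\le q$. Fix at most $\exp(2x)$ holomorphic, $L$-Lipschitz functions $\psi$ on $\mathcal B$ with $\psi(0)=0$, and fix $\mathcal A$ as in Theorem* 1. *With probability $1-O(k^2/n)$, for all these $\psi$, all $t\le\bar t$ and all $a\in\mathcal A$,*

$$\|h_t^o\|\le\rho,\qquad|\psi(h_t^o)|\le CL(x/n)^{1/2},\qquad|a^T(h_{\bar t}^o+A_S^{-1}\xi_S)|\le C(nk)^{-1/2}.$$

**Proof**—The blocks used at time $t$ are independent of the past. Apply Proposition 4(a) successively, conditionally on the past. Contraction gives $\|h_t^o\|\le C(sk/n)^{1/2}\le\rho$ for all $t$.

We have the telescoping identity

$$\psi(h_t^o)-\psi\{\Phi_{\xi_S}^t(0)\}=\sum_{j=1}^t\big[g_{jt}\{\zeta_j(h_{j-1}^o)_S\}-g_{jt}(0)\big],$$

where $g_{jt}(z)=\psi[\Phi_{\xi_S}^{t-j}\{\Phi_{\xi_S}(h_{j-1}^o)-\eta z\}]$. Condition on the data used before time $j$, and suppose the preceding norm bounds hold up to that time. Then $g_{jt}$ is fixed, holomorphic and $L(1-\gamma)^{t-j}$-Lipschitz on $\|z\|<R$. Proposition 4(b) gives

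$$|\psi(h_t^o)-\psi\{\Phi_{\xi_S}^t(0)\}|\le CLk^{-1}(x/n)^{1/2}.\tag{10}$$

Applying Proposition 4(b) also to $Z=\xi$ and $z\mapsto\psi\{\Phi_z^t(0)\}$ proves the second assertion.

Let $J_t$ be the Jacobian of $z\mapsto\Phi_z^t(0)+A_S^{-1}z$, and put $Q_t=[\mathcal P'\{\Phi_z^{t-1}(0)\}]_S$. Then

$$J_0=A_S^{-1},\qquad J_t=(I-\eta Q_t)J_{t-1}+\eta(Q_t-A_S)A_S^{-1}.$$

Thus $\|J_{\bar t}\|\le M(1-\gamma)^{\bar t}+C/k\le C/k$. Apply Proposition 4(b) to $a^T\{\Phi_z^{\bar t}(0)+A_S^{-1}z\}$ with $x=k$. Together with (10) for $\psi(h)=a^Th$ and $x=k$, this proves the last assertion. At most $O(k^2)$ exceptional events have been used. $\square$

### Proof of Theorem 1

Put $h_t=\theta_t-\beta_0$ and $\delta_t=\|h_t-h_t^o\|$, so that $\delta_0\le\rho/2$.

*Increments of the noise.* Fix complex $h,h'$ and put $\delta=\|h-h'\|$. By Propositions 1 and 2, the kernel $\chi$ of $\zeta_t(h)-\zeta_t(h')$ satisfies $|v^T\chi_1|_r\le Crk\delta$ and $|v^T\chi|_2^2\le Ck\delta$ for unit $v$.

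Restrict the Hoeffding decomposition of this difference to $S$. By (T1), its linear part has $L_k$ norm at most $Ck^3(s/n)^{1/2}\delta=o(\delta)$. By orthogonality, its degenerate part has second moment at most $Csk^4\delta/n^2\le\delta/n$. Hence, with probability $1-O(n^{-1/4})$,

$$\|\{\zeta_t(h)-\zeta_t(h')\}_S\|\le\gamma\delta/8+n^{1/8}(\delta/n)^{1/2}\le\gamma\delta/4+Cn^{-3/4}.\tag{11}$$

Apply (11) conditionally at $(h_{t-1},h_{t-1}^o)$ for each $t$. Apply Proposition 4(a) to $\xi$, and to $\zeta_t(h_{t-1})$ whenever $\|h_{t-1}\|\le2\rho$. Apply Proposition 5 with $x=q$ to the coordinates of $h$ in $S$ and those of $\Phi(h)$ outside $S$. Over all $5k$ runs, the exceptional events have total probability $O(k^2n^{-1/4})$. We work outside them.

*One thresholding step.* Suppose $\delta_{t-1}\le\rho$, so that $\|h_{t-1}\|\le2\rho$. Let $v$ be the argument of $\mathcal H_\tau$ in (4), and put

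$$y=\Phi(h_{t-1})-\Phi(h_{t-1}^o)-\eta(\Psi-\mathcal P)(h_{t-1})-\eta\{\zeta_t(h_{t-1})-\zeta_t(h_{t-1}^o)\}_S.$$

Then $\|y\|\le(1-3\gamma/4)\delta_{t-1}+\epsilon_n+Cn^{-3/4}$. Moreover,

$$v_j=\beta_{0j}+h_{tj}^o+y_j\quad(j\in S),\qquad v_j=z_j+y_j\quad(j\notin S),$$

where $z=\Phi(h_{t-1}^o)-\eta\xi-\eta\zeta_t(h_{t-1})$.

The numbers $|h_{tj}^o|$ for $j\in S$, and $|z_j|$ for $j\notin S$, are at most $C\mu$, where $C$ does not depend on $M_1,\dots,M_4$. Enlarge $M_2$ so that $C\mu\le\gamma\tau/4$, and take $M_3\ge8M_2/\gamma$. Then $|\beta_{0j}+h_{tj}^o|\ge4\tau/\gamma$ on $S$.

If a coordinate $j\in S$ is set to zero, then $|y_j|\ge(1-\gamma/4)|\beta_{0j}+h_{tj}^o|$. If a coordinate $j\notin S$ is retained, then $|y_j|\ge(1-\gamma/4)|v_j|$. In the other two cases, $h_{tj}-h_{tj}^o$ equals $y_j$ or zero. Therefore

$$\delta_t\le\frac{\|y\|}{1-\gamma/4}\le(1-\gamma/2)\delta_{t-1}+C(\epsilon_n+n^{-3/4}).$$

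By induction, $\delta_t\le\rho$ for all $t$. Since $\bar t\ge2k/\gamma$, every run satisfies

$$\delta_{\bar t}\le C(\epsilon_n+n^{-3/4})=o(n^{-1/2}).\tag{12}$$

*Part a.* A nonzero coordinate of $\theta_{\bar t}$ has modulus greater than $\tau$. Thus (12) forces $\theta_{\bar t}$ to vanish off $S$. On $S$, each coordinate has error at most $\gamma\tau/4+\delta_{\bar t}\le\tau$. Both properties survive taking real parts and averaging. Together with (5), they prove part a.

*Part b.* By (12) and Proposition 5, $a^Th_{\bar t}=-a^TA_S^{-1}\xi_S+o(n^{-1/2})$, uniformly over $\mathcal A$ and the runs. Since $\sum w_b=1$, the average of $\xi$ over the shifts of the weights is

$$\bar\xi=k^{-1}\sum_b\{U_{I_{0b}}(\tilde\beta)-\Psi(\tilde h)\}.$$

Let $\bar\pi$ be the mean of the $\pi_i$ over these blocks. For $\|v\|\le M$, Proposition 2(a) gives

$$|v^T(\bar\xi-\bar\pi)|_k\le C(k^{3/2}\rho n^{-1/2}+k^{5/2}n^{-1})=o(n^{-1/2}).$$

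Here (T1) is applied once to the linear part of the Hoeffding decomposition and twice to the degenerate part.

Across the five rotations, all but $O(k)$ observations occur in exactly one block $I_{0b}$. The average of the five values of $v^T\bar\pi$ therefore differs from $n^{-1}\sum v^T\pi_i$ by $O(k^{3/2}/n)$ in $L_k$. Markov's inequality and a union bound over $\mathcal A$ prove the expansion. Finally, $a^TVa$ is bounded below and $|a^TA_S^{-1}\pi_{1S}|_3\le C$, so Lyapunov's theorem gives the normal limit. $\square$

### Proof of Theorem 2

By Theorem 1, we may replace $\hat S$ by $S$ in all definitions. Every fixed power of $K$ is smaller in order than every positive power of $k$.

*Population matrices.* For real $h$ supported on $S$, the mean of $U^\omega(\beta_0+h)$ is

$$\Psi^\omega(h)=E\{\Delta_1H(e_1-D^Th|X_2)\,\omega(e_1-X_1^Th)\otimes D_S\}.$$

Put $u_i=X_i^Th$. After a change of variable and symmetrization, this becomes

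$$\frac12E\int G(t+u_1|X_1)G(t+u_2|X_2)\{f(t+u_1)\bar F(t+u_2)-f(t+u_2)\bar F(t+u_1)\}\,\omega(t)\otimes D_S\,dt.$$

In particular, $\Psi^\omega(0)=0$. Finite Fisher information implies that $f$ is bounded and $f'\in L_1$. Replace $h$ by $\epsilon h$ and divide the expression in braces by $\epsilon$. As $\epsilon\to0$, the quotient converges in $L_1(dt)$ to $(u_1-u_2)\phi_0f\bar F$, and its $L_1$ norm is bounded by a multiple of $|u_1|+|u_2|$. By dominated convergence, the slope at zero is

$$A^\omega=\int s^{(0)}\phi_0\,\omega\otimes d\nu.$$

Twice the first projection of the kernel at zero is the integral of $s^{(0)}\omega\otimes(X_{1S}-\bar x)$ against the counting-process martingale of $(e_1,\Delta_1)$. Its covariance is therefore

$$B^\omega=\int(s^{(0)})^2\omega\omega^T\otimes d\nu.$$

The first block of $A^\omega$ is $A_S$, so the singular values of $A^\omega$ lie in $[1/M,K^C]$. The eigenvalues of $B^\omega+I/K$ lie in $[1/K,K^C]$. Let $\Gamma_*$ be (6) evaluated at $(A^\omega,B^\omega)$, and put $V_*=\Gamma_*B^\omega\Gamma_*^T$. Then $\Gamma_*A^\omega=I$ and $\|\Gamma_*\|\le K^C$.

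*Estimated matrices.* Condition on $\tilde\beta$. In the summands of $\hat A$ and $\hat B$, integrate out $e_2,e_3$ given the covariates. The functions $f_e$, $H$, $\omega$ and $\omega'$ are Lipschitz. Comparing with the derivative of the first formula for $\Psi^\omega$, and with the formula for $B^\omega$, shows that both biases are at most $K^C(1/k+\rho)$ in operator norm.

At unit vectors, the bilinear forms of the summands have $L_r$ norm at most $K^Ckr$. Apply (T2) on $1/4$-nets of the unit spheres, each of size at most $9^{(2K^2+1)s}$. With probability $1-O(1/n)$, the random errors are at most $K^Ck\{(s+k)/n\}^{1/2}\le K^C/k$. Consequently,

$$\|\Gamma-\Gamma_*\|+\|\hat V-V_*\|\le K^C/k.\tag{13}$$

*Linearization.* For an entry $\omega_r$ of $\omega$, the $j$th derivative in $t$ of $\omega_r(e_1-tu_1)H(e_1-tD^Th|X_2)$ is bounded by $j!(K|u_1|+M|D^Th|)^j$ for $j\le\bar\alpha$. The proof of Proposition 2(b) therefore applies to $\Psi^\omega$ with $K^C$ in place of $C$. Let $\mathcal P^\omega$ be the resulting polynomial. At $h=h_{\bar t}$,

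$$\begin{aligned}h-\Gamma U^\omega(\beta_0+h)+\Gamma_*U^\omega(\beta_0)={}&\{h-\Gamma\mathcal P^\omega(h)\}-\Gamma(\Psi^\omega-\mathcal P^\omega)(h)\\&-\Gamma\{U^\omega(\beta_0+h)-\Psi^\omega(h)-U^\omega(\beta_0)\}\\&-(\Gamma-\Gamma_*)U^\omega(\beta_0).\end{aligned}$$

We bound the inner product of each of the four terms with $a$.

By (13), the function $a^T\{h-\Gamma\mathcal P^\omega(h)\}$ is $K^C/k$-Lipschitz on $\mathcal B$. It vanishes at zero and depends only on $\mathcal N_1\cup\mathcal N_4$. Proposition 5 with $x=k$, together with (12), makes the first term $o(n^{-1/2})$ in all runs, with probability tending to one.

The second term is at most $K^C(K^C\bar\alpha^{1/2}k\rho)^{\bar\alpha}$. This is $o(n^{-1/2})$ by the rates at the end of the proof of Proposition 2.

For the last two terms, condition on the first four folds. The increment of the kernel of $U^\omega$ from zero to a real $h'$ with $\|h'\|\le1$ has second moment at most $K^C\|h'\|$ in each unit direction. By Proposition 1(b) and (T3), the third term has second moment at most $K^Ck\rho/n$. By (13), the fourth has second moment at most $K^C/(k^2n)$. Both bounds are $o(1/n)$, uniformly over the runs.

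Averaging over the runs gives

$$a^T(\check\beta_S-\beta_{0S})=-\frac15\sum_{r=1}^5a^T\Gamma_*U^\omega_{\mathcal N_r}(\beta_0)+o_p(n^{-1/2}),$$

where the subscript indicates the fold used. The degenerate parts of these U-statistics are $O_p(K^C/n)$. Their linear parts form a mean of $5\lfloor n/5\rfloor$ independent centered variables, with variance $a^TV_*a$ and third absolute moment at most $K^C$. By Lyapunov's theorem and (13), it remains to show that $\mathcal I$ is well conditioned and that $\|V_*-\mathcal I^{-1}\|\to0$.

*The limiting variance.* We use the identity $\int\phi_0^2f=\int f'^2/f$ (Ritov and Wellner 1988; Efron and Johnstone 1990). Put $\bar G(t)=EG(t|X_1)$, so that $s^{(0)}=\bar F\bar G$. By (C1) and the Cauchy–Schwarz inequality,

$$d\nu\preceq C\bar G^{1/2}f\,I\,dt.\tag{14}$$

Thus $\|\mathcal I\|$ is bounded. The inequality $(u^TA_Su)^2\le(u^TB_Su)(u^T\mathcal Iu)$ bounds its eigenvalues below. The block matrix with diagonal blocks $B^\omega,\mathcal I$ and off-diagonal block $A^\omega$ is a Gram matrix. Hence $B^\omega\succeq A^\omega\mathcal I^{-1}(A^\omega)^T$. This gives $V_*\succeq\mathcal I^{-1}$ and, from the first block, $V\succeq\mathcal I^{-1}$.

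For the upper bound, fix a small $\epsilon>0$. Choose a smooth, compactly supported $\phi$ with $\int(\phi-\phi_0)^2f\le\epsilon$, and put $\omega_\delta=\phi/(s^{(0)}+\delta)$. Since $\delta^2/(s^{(0)}+\delta)^2\le(\delta/s^{(0)})^{1/2}$, (14) gives

$$\Big\|\int(\omega_\delta s^{(0)}-\phi)^2d\nu\Big\|\le C\|\phi\|_\infty^2\sqrt\delta\int f\bar F^{-1/2}\le\epsilon$$

for a small $\delta$ that does not depend on $n$.

By (C3), $\omega_\delta$ and its first two derivatives are bounded uniformly in $n$, and its support lies in a fixed interval. Its Fourier coefficients for the period $2\pi K$ are therefore $O\{K^{-1}(1+j^2/K^2)^{-1}\}$. Let $b^T\omega$ be the partial sum over $|j|\le K^2$. Then $\|b\|=O(1)$, the function $b^T\omega$ is uniformly bounded, and $b^T\omega-\omega_\delta\to0$ uniformly on $[-\pi K,\pi K]$. By (14),

$$\limsup_n\Big\|\int(s^{(0)}b^T\omega-\phi_0)^2d\nu\Big\|\le C\epsilon.$$

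By the Cauchy–Schwarz inequality, both $A_b=(b^T\otimes I)A^\omega$ and $B_b=(b^T\otimes I)B^\omega(b\otimes I)$ are within $O(\sqrt\epsilon)$ of $\mathcal I$ for large $n$.

Among left inverses $\Gamma_0$ of $A^\omega$, the matrix $\Gamma_*$ minimizes $\Gamma_0(B^\omega+I/K)\Gamma_0^T$ in the positive semidefinite order, by the Gauss–Markov theorem. Taking $\Gamma_0=A_b^{-1}(b^T\otimes I)$ gives

$$V_*\preceq A_b^{-1}(B_b+\|b\|^2I/K)A_b^{-1}=\mathcal I^{-1}+O(\sqrt\epsilon)+o(1).$$

Letting $\epsilon\to0$ completes the proof. $\square$
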